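# Minimax signal detection in regression with an unknown dimension reduction map

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a regression function $r=f\circ\varphi$ on $[0,1]^p$. The link $f$ is $s$-Hölder, $s>0$, and the unknown map $\varphi$ is $\alpha$-Hölder, $\alpha\ge1$, with range in a subspace of dimension $d$. Paris (2013) gave conditions under which $r$ is estimated as fast as if $\varphi$ were known. We prove that, for $d<p$, this property does not extend to testing for any finite $\alpha$. Put $\beta=p/\alpha$. For bounded responses and a design density bounded away from zero and infinity, the smallest detectable value of $\operatorname{Var} r(X)$ is of order
$$n^{-4/(4+\kappa)},\qquad \kappa=\max\Big\{\beta,\ \frac{\min\{p,\ \beta+\max(d,\beta)\}}{s}\Big\}.$$
This holds up to constants if $s\le 1$ and $\alpha\neq2$, and up to logarithmic factors otherwise. For $s\le1$ and uniform design, the same rate plus $n^{-1/2}$ is minimax for estimating the minimal prediction risk.

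**Index Terms** — Dimension reduction, composite functions, minimax testing, quadratic functionals.

**AMS Classification** – 62G10, 62G08, 62C20.

## 1 Introduction

Dimension reduction rests on the assumption that $r(x):=\mathbb E(Y|X=x)$ depends on $x\in\mathbb R^p$ through a few features only. In the model of Paris (2013, 2014), $r=f\circ\varphi$, where $f$ is Lipschitz, $\varphi$ lies in a prescribed class $\mathscr F$, and the range of $\varphi$ spans a subspace of dimension $d$. Suppose that the $\varepsilon$-entropy of $\mathscr F$ is $O(\varepsilon^{-\beta})$ with $\beta<d-2$. Under some further assumptions, Corollary 4.3 of Paris (2013) then gives the $d$-dimensional rate $n^{-2/(2+d)}$. The main nonparametric example is a ball of $\alpha$-Hölder maps, for which $\beta=p/\alpha$.

Estimation of composite functions has been studied by Horowitz and Mammen (2007), Juditsky et al (2009), Baraud and Birgé (2014) and Schmidt-Hieber (2020), and recently by Nagler and Langer (2026) and Wu and Maggioni (2026). In quadratic risk, the harder of the two components sets the rate. For Lipschitz links and Hölder maps, the rate is $n^{-2/(2+\max(d,\beta))}$.

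The method of Paris (2013) also estimates the best prediction risk $R_\ell$ available with $\ell$ features, and looks for drops in this sequence. Lemma 8.1 and Proposition 3.3 of that paper resolve differences of order $n^{-1/(2+p)}$. We ask how far this precision can be improved in two basic tasks: deciding whether the risk drops at all below that of a constant predictor, and estimating its minimal value. For a known map, the benchmarks are $n^{-4/(4+d)}$ (Ingster and Suslina, 2003) and $n^{-1/2}+n^{-4/(4+d)}$ (Bickel and Ritov, 1988). One might expect them to survive when $\beta$ is small.

They do not. For Lipschitz links and Hölder maps with $\beta<\min(d,p-d)$, under the assumptions of Section 2, the optimal detection rate is
$$n^{-4/(4+d+\beta)}.$$
Thus the exponents $d$ and $\beta$ add. Our main result, Theorem 3.2, gives the optimal exponent for every link smoothness $s>0$, every $\alpha\ge1$ and every $d\le p$. To our knowledge, the detection rate for these classes was not known. The classical lower bound, applied with one component fixed, gives only $n^{-4/(4+\max(d,\beta))}$ for Lipschitz links.

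Several ingredients come from earlier work.

- The upper bound for $s\le1$ is a multiple chi-square test in the manner of Spokoiny (1996) and Baraud et al (2003), studentized as in Kim and Ramdas (2024).
- Unpredictable random paths (Benjamini et al, 1998) were used for detection lower bounds on graphs by Arias-Castro et al (2008), with chirp detection as a motivation (Candès et al, 2008). This is the closest precedent for our lower bound.
- Our moment computation follows the local nondeterminism method of Berman (1973).
- For $s>1$ we use a discrete form of the paralinearization of Bony (1981).

The main new steps are the lower bound and the upper bound for $s>1$.

Section 2 fixes the model. Detection is treated in Section 3 and the minimal risk in Section 4. Examples follow in Section 5. Section 6 contains the proofs, which rely on three lemmas given in Section 7.

## 2 Model and minimax risks

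We observe $n$ independent copies of an $\mathscr X\times\mathbb R$-valued variable $(X,Y)$, where $\mathscr X\subset\mathbb R^p$. Write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $a\vee b=\max(a,b)$. For $t>0$, with $m$ the greatest integer strictly smaller than $t$, put
$$\|g\|_{C^t}:=\max_{|k|\le m}\|\partial^kg\|_\infty+\max_{|k|=m}\sup_{x\ne y}\frac{|\partial^kg(x)-\partial^kg(y)|}{|x-y|^{t-m}}.$$

Let $\mathscr F$ be a class of measurable maps $\mathscr X\to\mathbb R^p$, and let $\mathscr F_d$ consist of those whose range spans a subspace of dimension at most $d$, where $1\le d\le p$. For fixed $s,L>0$, define
$$\mathscr M_d:=\big\{f\circ\varphi:\ \|f\|_{C^s}\le L,\ \varphi\in\mathscr F_d\big\}.$$
The model of Paris (2013), with the full Lipschitz ball of links, is the case $s=1$. Throughout, the law of $(X,Y)$ ranges over all distributions satisfying the next two assumptions.

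**Assumption (H1)** – *$|Y|\le1$ almost surely, and $r\in\mathscr M_d$.*

**Assumption (H2)** – *For a known probability measure $\nu$ and a constant $b\ge1$, the variable $X$ has a density $w$ with respect to $\nu$, and $1/b\le w\le b$.*

We denote by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ the inner product and norm of $L^2(\nu)$, and by $\Pi_W$ the orthogonal projection onto a subspace $W$.

The best risk of a constant predictor is $R_0:=\operatorname{Var}Y$, and the best risk in $\mathscr M_d$ is $R_d=\mathbb E(Y-r(X))^2$. The total drop of the risk is therefore
$$R_0-R_d=\operatorname{Var}r(X).$$

Fix $\eta\in(0,1/2)$. Let $\gamma_n$ be the infimum of those $\gamma$ for which some, possibly randomized, test of
$$R_0-R_d=0\qquad\text{against}\qquad R_0-R_d\ge\gamma$$
has both error probabilities at most $\eta$. Let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some estimate $\hat R$ satisfies $\mathbb P(|\hat R-R_d|>\varepsilon)\le\eta$ for all the distributions considered.

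We use two assumptions on $\mathscr F$. Here $N(\mathscr F,\|\cdot\|_\infty,\varepsilon)$ is the covering number in supremum norm.

**Assumption (H3)** – *$\mathscr F$ is uniformly bounded, and there are $A>0$ and $\beta\ge0$ such that $\log N(\mathscr F,\|\cdot\|_\infty,\varepsilon)\le A\varepsilon^{-\beta}$ for $0<\varepsilon\le1$.*

**Assumption (H4)** – *$\mathscr X=[0,1]^p$, $\nu$ is Lebesgue measure, and $\mathscr F$ consists of all maps whose coordinates have $C^\alpha$ norm at most $L'$, where $\alpha\ge1$ and $L'>0$. We then set $\beta:=p/\alpha$.*

Assumption (H4) implies (H3), by Theorem 2.7.1 in van der Vaart and Wellner (1996). Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. All rate statements are for $n$ large enough.

## 3 Detection of a drop of the risk

We begin with a general class of maps.

**Theorem 3.1.** *Suppose that $s\le1$ and that* (H1) *to* (H3) *hold. Then*
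$$\gamma_n\le C\,n^{-4s/(4s+\beta+d\vee\beta)}.$$

At resolution $\delta$, the link has about $D=\delta^{-d}$ coefficients, and there are about $e^H$ candidate maps, with $H=\delta^{-\beta}$. The maximum of $e^H$ centered chi-square statistics with $D$ degrees of freedom is at most of order $\sqrt{DH}+H$, which explains the exponent. These statistics are strongly dependent, so the union bound might be wasteful. The next result shows that, for smooth maps and $s\le1$, the exponent can be improved only when a test that ignores the composite structure does better.

Define
$$\kappa_1:=\min\{p,\ \beta+d\vee\beta\},\qquad\kappa:=\max\{\beta,\ \kappa_1/s\}.$$
Let $u_n:=1$ if $\alpha\neq2$, and $u_n:=(\log n)^{-p-1}$ if $\alpha=2$. Let $v_n:=1$ if $s\le1$, and $v_n:=(\log n)^4$ if $s>1$.

**Theorem 3.2.** *Suppose that* (H1), (H2) *and* (H4) *hold. For every $s>0$,*
$$c\,u_n\,n^{-4/(4+\kappa)}\le\gamma_n\le C\,v_n\,n^{-4/(4+\kappa)}.$$
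*The lower bound already holds when $X$ is uniform and $Y\in\{-1,1\}$.*

Taking $\alpha=p/\beta$ gives the following consequence.

**Corollary 3.3.** *Let $s\le1$, $\beta>0$ and $p>\beta+d\vee\beta$. There is a class satisfying* (H3) *for which, under uniform design on $[0,1]^p$, the bound of Theorem 3.1 is attained up to a constant.*

**Remark 3.4.** The lower bounds apply a fortiori when the design is unrestricted, as in Paris (2013). The upper bounds use (H2), and the procedures search over exponentially many maps. We do not know whether any logarithmic factor is needed when $\alpha=2$ or $s>1$.

## 4 Estimation of the minimal risk

In this section the law of $X$ is known, that is, $b=1$.

**Theorem 4.1.** *Suppose that $s\le1$ and that* (H1) *and* (H2) *hold with $b=1$.*

(i) *Under* (H3), $\ \varepsilon_n\le C\big(n^{-1/2}+n^{-4s/(4s+\beta+d\vee\beta)}\big)$.

(ii) *Under* (H4),
$$c\big(n^{-1/2}+u_n\,n^{-4/(4+\kappa)}\big)\le\varepsilon_n\le C\big(n^{-1/2}+n^{-4/(4+\kappa)}\big).$$

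In the setting of (ii), $\kappa=\kappa_1/s$. Hence $R_d$ can be estimated at rate $n^{-1/2}$ if and only if $\kappa_1\le4s$.

## 5 Examples

We assume (H4) and $d<p$.

### 5.1 Lipschitz links

For $s=1$ there are three regimes. The rates are exact up to constants, except at $\alpha=2$.

| Smoothness of the map | Order of $\gamma_n$ | Comparison |
|---|---|---|
| $\alpha\le2\vee\frac p{p-d}$ | $n^{-4/(4+p)}$ | same as for all Lipschitz functions of $p$ variables |
| $2<\alpha\le\frac pd$ | $n^{-2/(2+\beta)}$ | same as for estimating $r$ |
| $\alpha>\frac pd\vee\frac p{p-d}$ | $n^{-4/(4+d+\beta)}$ | faster than estimation, slower than with a known map |

Take $p=20$, $d=5$ and $\alpha=10$, so that $\beta=2<d-2$. The estimation rate is $n^{-2/7}$ whether or not $\varphi$ is known. The detection rate is $n^{-4/9}$ for a known coordinate projection, and $n^{-4/11}$ for an unknown map.

Take next $d=4<p$ and uniform design. With a known map, $R_4$ is estimable at rate $n^{-1/2}$. With an unknown map this is impossible, however large $\alpha$ is.

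### 5.2 Smoother links

Let $\alpha>2$ and $\beta\ge d$. The estimation exponent $2/(2+\beta)$ is the same for all $s\ge1$. Detection keeps improving: $\kappa=2\beta/s$ for $1\le s\le2$, and $\kappa=\beta$ for $s\ge2$. So, up to logarithms, two derivatives of the link make $r$ as easy to detect as an $\alpha$-Hölder function, although $r$ may be much rougher.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

Let $0<\delta<1$, $D:=\delta^{-d}$ and $H:=\delta^{-\beta}$. Take a $\delta$-net of $\mathscr F_d$, contained in $\mathscr F_d$, with at most $e^{CH}$ elements. For each $\tilde\varphi$ in the net, cover its range by at most $CD$ disjoint Borel sets of diameter at most $\delta$. Let $W$ be the space of functions that are constant on the preimage of each set, and let $\mathscr W$ be the family of these spaces.

Since $s\le1$, every $r\in\mathscr M_d$ lies within uniform distance $C\delta^s$ of some $W\in\mathscr W$. Lemma 7.1 with $N=0$ gives
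$$\gamma_n\le C\Big\{\delta^{2s}+\frac{\sqrt{DH}+H}n\Big\}.$$
We conclude by choosing
$$\delta:=n^{-2/(4s+\beta+d\vee\beta)},\qquad\text{for which}\qquad\frac{\sqrt{DH}+H}{n}\le2\delta^{2s}.\tag{6.1}$$
□

### 6.2 Proof of the upper bound in Theorem 3.2

Put
$$\kappa':=\max\Big\{\beta,\frac{d+\beta}s,\frac{2\beta}s\Big\},\qquad\kappa'':=\max\Big\{\beta,\frac ps\Big\}=\frac p{\min(s,\alpha)}.$$
As $\kappa=\min(\kappa',\kappa'')$, it suffices to prove the bound with each of these exponents.

Because $\alpha\ge1$, the chain rule shows that $\mathscr M_d$ is bounded in $C^{\min(s,\alpha)}$. So a single space of piecewise polynomials, of dimension at most $C\rho^{-\kappa''}$, approximates all of $\mathscr M_d$ uniformly to within $\rho$. Lemma 7.1 gives $\gamma_n\le C(\rho^2+\rho^{-\kappa''/2}/n)$, and we take $\rho^2=n^{-4/(4+\kappa'')}$.

For $s\le1$, the bound with $\kappa'$ is Theorem 3.1. For $s>1$, Lemmas 7.1 and 7.2 give, with $\ell=\log(1/\rho)$,
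$$\gamma_n\le C\big(\ell^4\rho^2+\ell^{3/2}\rho^{-\kappa'/2}/n\big).$$
We take $\rho^2=n^{-4/(4+\kappa')}$. □

### 6.3 Proof of the lower bound in Theorem 3.2

**Step 1: reduction.** Let $P_r$ be the law of the sample when $X$ is uniform and $Y\in\{-1,1\}$ has conditional mean $r(X)$. Let $g$ be a random function and $0<a\le1$. Suppose that every realization satisfies
$$|g|\le1,\qquad ag\in\mathscr M_d,\qquad\operatorname{Var}g(X)\ge c.\tag{6.2}$$
With $g'$ an independent copy of $g$ and $\theta:=na^2$,
$$1+\chi^2(\mathbb EP_{ag},P_0)=\mathbb E\big(1+a^2\langle g,g'\rangle\big)^n\le\mathbb Ee^{\theta\langle g,g'\rangle}.\tag{6.3}$$
If the right side is at most $1+(1-2\eta)^2$, the total variation distance between $\mathbb EP_{ag}$ and $P_0$ is less than $1-2\eta$. Then $\gamma_n\ge ca^2$.

The bound $\gamma_n\ge cn^{-4/(4+\beta)}$ follows from Ingster's classical prior. Divide $[0,1]^p$ into cubes of side $h\asymp n^{-2/(4\alpha+p)}$. Let $g$ be a sum of rescaled copies of a smooth mean-zero bump, one in each cube, with independent random signs. For $a=c_1h^\alpha$ with $c_1$ small, (6.2) holds, using a link that is linear near the origin. Moreover $\mathbb Ee^{\theta\langle g,g'\rangle}\le e^{\theta^2h^p/2}\le e^{Cc_1^4}$.

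It remains to prove the bound with exponent $\kappa_1/s$.

**Step 2: a random map.** Let $\mathscr Q_j$ be the set of dyadic cubes of side $2^{-j}$ in $[0,1)^p$, and let $x_Q$ be the center of $Q$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]^p$ and supported in $(-1,1)^p$. For $Q\in\mathscr Q_j$ and $1\le m\le p$, set
$$\chi_{Q,0}(x):=\chi\big(2^j(x-x_Q)\big),\qquad\chi_{Q,m}(x):=2^j(x-x_Q)_m\,\chi_{Q,0}(x).$$
These functions separate points: for $x\in Q$ and any $y$,
$$\max_{0\le m\le p}|\chi_{Q,m}(x)-\chi_{Q,m}(y)|\ge\min\big(1,2^{j-1}|x-y|_\infty\big).\tag{6.4}$$
Indeed, suppose that the left side is $t<1$. Then $\chi_{Q,0}(y)\ge1-t>0$, so $2^j|y-x_Q|_\infty<1$. Hence $\chi_{Q,m}(y)$ is within $t$ of $2^j(y-x_Q)_m$, and $2^j|x_m-y_m|\le2t$.

For a large integer $J$, a small constant $c_0$ and $0\le j\le J$, define
$$h:=2^{-J},\qquad\delta:=c_0h^\alpha,\qquad\lambda_j:=\big(1+\min(j,J-j)\big)^{-2},$$
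$$\sigma_j:=c_0\lambda_j2^{-j\alpha},\qquad\tau_j:=\frac\delta{2^j\sigma_j}.$$
Let $k=d$ if $\beta<d$, and $k=1$ otherwise. With $U_{Q,m}$ independent and uniform on $[-1,1]^k$, put
$$\psi:=\sum_{j=0}^J\sigma_j\sum_{Q\in\mathscr Q_j}\sum_{m=0}^pU_{Q,m}\,\chi_{Q,m}.\tag{6.5}$$

Write $x=(u,v)\in[0,1]^k\times[0,1]^{p-k}$. We take $g:=F(\phi/\delta)$, with $F$ and $\phi$ as follows.

- **If $\beta<d$**, let $\phi(x):=u+\psi(x)$ and $F(t):=\sum_{z\in\mathbb Z^d}\epsilon_zK(t-z)$. The $\epsilon_z$ are independent random signs. The function $K$ is smooth, supported in $(0,1)^d$ and bounded by $1$. It equals $1$ on one ball and $-1$ on another.
- **If $\beta\ge d$**, let $F:=\cos$ and $\phi(x):=u+\psi(x)+\delta\sum_{Q\in\mathscr Q_J}\Theta_Q\chi_{Q,0}(x)$. The $\Theta_Q$ are independent and uniform on $[-\pi,\pi]$.

The signs and phases are independent of $\psi$.

We check (6.2). At each level the supports have bounded overlap, so level $j$ of (6.5) has $C^\alpha$ norm at most $Cc_0\lambda_j$. The sum $\sum_j\lambda_j$ is bounded uniformly in $J$. Thus $\phi-u$ has $C^\alpha$ norm at most $Cc_0$ in both cases. Fix $c_0$ so that $\phi-u$ is bounded by $1/4$ and is $1/4$-Lipschitz for $|\cdot|_\infty$. Then
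$$\tfrac34|u-u'|_\infty\le|\phi(u,v)-\phi(u',v)|_\infty\le\tfrac54|u-u'|_\infty.\tag{6.6}$$

By the contraction principle, the range of $\phi(\cdot,v)$ contains $[\frac14,\frac34]^k$. So any measurable subset $E$ of this cube has a preimage of volume at least $(4/5)^k\operatorname{vol}E$. For small $\delta$, each of the sets $\{g\ge\frac12\}$ and $\{g\le-\frac12\}$ therefore has volume at least $c$. This gives $\operatorname{Var}g(X)\ge c$.

Finally, a fixed small multiple of $\phi$, padded with zeros, belongs to $\mathscr F_d$. The corresponding link of $ag$ has $C^s$ norm at most $Ca\delta^{-s}$. So (6.2) holds whenever $a\le c\delta^s$.

Put $\Omega_*:=\delta^{\kappa_1}$ if $\alpha\ne2$, and $\Omega_*:=J^{2p+1}\delta^{\kappa_1}$ if $\alpha=2$. The next two steps prove that
$$\theta^2\Omega_*\le c\quad\Longrightarrow\quad\mathbb Ee^{\theta\langle g,g'\rangle}\le1+C\theta^2\Omega_*.\tag{6.7}$$

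**Step 3: the case $\beta<d$.** Put $q:=p-d$ and $\mu:=\min(\beta,q)$, so that $\kappa_1=d+\mu<2d$.

Given $\phi$ and $\phi'$, we have $\langle g,g'\rangle=\epsilon^\top G\epsilon'$ for a finite matrix $G$. It satisfies $|G_{zz'}|\le\operatorname{vol}(T_z\cap T'_{z'})$, where $T_z:=\{x:\phi(x)/\delta\in z+[0,1)^d\}$ and $T'_{z'}$ is defined likewise from $\phi'$. By (6.6), each of these sets has volume at most $(2\delta)^d$. Bounding row and column sums gives $\|G\|_{\rm op}\le(2\delta)^d$. Also
$$\sum_{z,z'}G_{zz'}^2\le I:=\iint\zeta(x,y)\,dx\,dy,$$
where
$$\zeta(x,y):=\mathbf 1\{|\phi(x)-\phi(y)|_\infty\le\delta\}\,\mathbf 1\{|\phi'(x)-\phi'(y)|_\infty\le\delta\}.$$

The hypothesis of (6.7) ensures that $\theta^2\|G\|_{\rm op}^2\le1/2$. Since $\cosh t\le e^{t^2/2}$, we may replace $\epsilon$, and then $\epsilon'$, by standard Gaussian vectors. This yields
$$\mathbb E\big[e^{\theta\langle g,g'\rangle}\,\big|\,\phi,\phi'\big]\le\det(\mathrm{Id}-\theta^2G^\top G)^{-1/2}\le e^{\theta^2I}.$$

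We now fix $\phi'$ and apply Lemma 7.3 to $I$. Let $x\in Q\in\mathscr Q_j$, and integrate over the coefficient $U_{Q,m}$ whose index attains the maximum in (6.4). The conditional probability that $|\phi(x)-\phi(y)|_\infty\le\delta$ is then at most
$$(\delta/\sigma_j)^d+\min\big(1,2\tau_j/|x-y|_\infty\big)^d.$$
By (6.6), once the last $q$ coordinates of $y$ are fixed, the constraint on $\phi'$ confines the first $d$ coordinates to a set of volume at most $(3\delta)^d$. Moreover, for $q\ge1$,
$$\int_{[-1,1]^q}\min(1,2\tau/|v|_\infty)^d\,dv\le C\tau^\mu.$$
If $\beta<q$, this follows from $\min(1,t)^d\le t^\beta$. If $q\le\beta$, then $q<d$, and it follows by integrating over $\mathbb R^q$. If $q=0$, we simply bound the minimum by $1$. We may therefore take
$$\omega_j=C\delta^d\big\{(\delta/\sigma_j)^d+\tau_j^\mu\big\}\quad(j\le J),\qquad\omega_{J+1}=C\delta^d.$$
The quantity $\Omega$ of Lemma 7.3 then satisfies
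$$\Omega\le C\delta^d\Big\{h^p\sum_{j=0}^J2^{-(J-j)(\alpha d-p)}\lambda_j^{-d}+\delta^\mu\sum_{j=0}^J2^{-j(p-(\alpha-1)\mu)}\lambda_j^{-\mu}\Big\}.$$
Here $\alpha d>p$ and $(\alpha-1)\mu<p$. Since $\lambda_j^{-1}$ is at most both $(1+J-j)^2$ and $(1+j)^2$, the two sums are bounded. As $h^p\le C\delta^\beta$, we get $\Omega\le C\delta^{d+\mu}\le C\Omega_*$. Lemma 7.3 now gives (6.7).

**Step 4: the case $\beta\ge d$.** Now $\kappa_1=\min(p,2\beta)$. Fix $g'$, and put $Z_Q:=\int_Qgg'$ for $Q\in\mathscr Q_J$. Then $|Z_Q|\le h^p$. Since $\chi_{Q,0}=1$ on $Q$, integration over $\Theta_Q$ gives $\mathbb E[Z_Q|\psi]=0$.

Given $\psi$, the variable $Z_Q$ depends only on the phases of $Q$ and of its neighbors. Sort the cubes into $3^p$ classes according to their positions modulo $3$. Within a class, the $Z_Q$ are conditionally independent.

Because $h^{2p}\le C\Omega_*$, the hypothesis of (6.7) ensures that $3^p\theta h^p\le1$. Hölder's inequality over the classes, and the bound $e^t\le1+t+t^2$ for $|t|\le1$, give
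$$\mathbb E\big[e^{\theta\langle g,g'\rangle}\,\big|\,\psi\big]\le e^{3^p\theta^2I},\qquad I:=\sum_{Q\in\mathscr Q_J}\mathbb E[Z_Q^2|\psi].$$
We have $I=\iint\zeta$, where $\zeta(x,y):=h^{-p}\,\mathbb E[Z_Q^2|\psi]\le h^p$ for $x\in Q$.

Let $\tilde Q\in\mathscr Q_j$ contain $Q$, and put $U:=(U_{\tilde Q,1},\dots,U_{\tilde Q,p})$. On $Q$, the phase $\phi/\delta$ equals $U\cdot(x-x_{\tilde Q})/\tau_j$ plus terms independent of $U$. Hence
$$|Z_Q|\le\Big|\int_Q\Gamma(x)\,e^{iU\cdot x/\tau_j}\,dx\Big|$$
for a function $\Gamma$ independent of $U$ with $|\Gamma|\le1$. By Plancherel's identity, the mean of $Z_Q^2$ over $U$ is at most $(\pi\tau_j)^ph^p$.

So Lemma 7.3 applies with $\omega_j=(\pi\tau_j)^p$ and $\omega_{J+1}=h^p$, and
$$\Omega\le Ch^{2p}+C\delta^p\sum_{j=0}^J2^{jp(\alpha-2)}\lambda_j^{-p}.$$
This is at most $C\delta^p$ if $\alpha<2$, at most $Ch^{2p}\le C\delta^{2\beta}$ if $\alpha>2$, and at most $CJ^{2p+1}\delta^p$ if $\alpha=2$. Again $\Omega\le C\Omega_*$, and (6.7) follows.

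**Step 5: conclusion.** Take the least $J$ for which $\delta\le n^{-2/(4s+\kappa_1)}$, and let $a^2:=c_2u_n\delta^{2s}$. Then $\theta^2\Omega_*\le Cc_2^2$. For small $c_2$, (6.3) and (6.7) give
$$\gamma_n\ge c\,u_n\,n^{-4s/(4s+\kappa_1)}.$$
Together with Step 1, this is the stated bound. □

### 6.4 Proof of Theorem 4.1

**Proof of (i)** – Take $\delta,D,H$ and $\mathscr W$ as in Section 6.1. Split the sample into three parts of size $m=\lfloor n/3\rfloor$. The constants below are chosen so that all the probability bounds hold together with probability at least $1-\eta$.

*First part.* Cover $\mathscr F_d$, and then the links on each $d$-dimensional range. This gives a uniform $C\delta^s$-net of $\mathscr M_d$ of log-cardinality at most $C(D+H)$. Truncate its elements to $[-1,1]$, and let $\tilde r$ be the least squares choice among them.

Selection from a finite bounded family has risk at most twice the best squared error, plus $C(1+\log\text{cardinality})/m$ (Theorem 7.1 in Györfi et al, 2002). By Markov's inequality, $e:=r-\tilde r$ satisfies
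$$\|e\|^2\le C\{\delta^{2s}+(D+H)/n\}.\tag{6.8}$$
Condition on this part and put $Y':=Y-\tilde r(X)$. Then $R_d=\mathbb EY'^2-\|e\|^2$. An empirical mean over the second part estimates $\mathbb EY'^2$ to within $Cn^{-1/2}$. It remains to estimate $\|e\|^2$.

*Second part.* For $W\in\mathscr W$, the function $k_W:=\tilde r-\Pi_W\tilde r$ is known, and
$$\|e\|^2-\|r-\Pi_Wr\|^2=\|\Pi_We\|^2-2\langle k_W,e\rangle-\|k_W\|^2.\tag{6.9}$$
Let $\Phi$ be the vector formed by an orthonormal basis of $W$. Summing over the second part, define
$$\hat g_W:=\frac1m\sum_iY_i'\,\Phi(X_i)\cdot\Phi,\qquad q_W:=\hat g_W-2k_W,\qquad E_W:=\langle q_W,e\rangle-\|k_W\|^2.$$
The variable $\langle\hat g_W,e\rangle=m^{-1}\sum_iY_i'(\Pi_We)(X_i)$ has mean $\|\Pi_We\|^2$. Since $\Pi_W$ is a conditional expectation, the summands are bounded by $4$, and their variance is at most $4\|e\|^2$.

By Bernstein's inequality, a union bound and (6.9), for all $W\in\mathscr W$,
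$$\big|E_W-\|e\|^2+\|r-\Pi_Wr\|^2\big|\le C\big(\|e\|\sqrt{H/n}+H/n\big)\le C\delta^{2s}.\tag{6.10}$$
The last step uses (6.1) and (6.8).

Fix $W^*\in\mathscr W$ with $\|r-\Pi_{W^*}r\|\le C\delta^s$. Then $\|k_{W^*}\|\le\|e\|+C\delta^s$ and $\mathbb E\|\hat g_{W^*}\|^2\le\|e\|^2+CD/n$. Markov's inequality, (6.1) and (6.8) give
$$\|q_{W^*}\|\sqrt{H/n}\le C\delta^{2s}.\tag{6.11}$$

*Third part.* Given the first two parts, $Y'q_W(X)$ has mean $\langle q_W,e\rangle$ and variance at most $4\|q_W\|^2$. For variables of variance $\sigma^2$ and $1\le t\le cm$, a median of means has error at most $C\sigma\sqrt{t/m}$ with probability at least $1-e^{-t}$ (see Lugosi and Mendelson, 2019). As $H=o(n)$, we obtain estimates $\hat t_W$ such that, for all $W$,
$$|\hat t_W-\langle q_W,e\rangle|\le C_1\|q_W\|\sqrt{H/n}.$$
Set
$$\hat E:=\max_{W\in\mathscr W}\big\{\hat t_W-\|k_W\|^2-C_1\|q_W\|\sqrt{H/n}\big\}.$$
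Then $E_{W^*}-2C_1\|q_{W^*}\|\sqrt{H/n}\le\hat E\le\max_WE_W$. By (6.10) and (6.11), $|\hat E-\|e\|^2|\le C\delta^{2s}$, which proves (i).

**Proof of (ii)** – The class $\mathscr M_d$ is bounded in $C^s$, and its elements extend to $\mathbb R^p$ with bounded $C^s$ norm. So (i) also applies with the identity as the only map, dimension $p$ and entropy exponent $0$. The better of the two applications of (i) gives the upper bound.

In Section 6.3 we have $R_d=1$ under $P_0$, and $R_d\le1-ca^2$ under each $P_{ag}$. An estimate with error less than $ca^2/2$ would separate these hypotheses. Hence $\varepsilon_n\ge cu_nn^{-4/(4+\kappa)}$.

Finally, let $Y\in\{-1,0,1\}$ be symmetric and independent of $X$. Then $r=0$, and $R_d=\mathbb P(Y\neq0)$ is a Bernoulli parameter. This gives $\varepsilon_n\ge cn^{-1/2}$. □

## 7 Technical results

**Lemma 7.1.** *Suppose that* (H1) *and* (H2) *hold. For $0\le k\le N$, let $\mathscr W_k$ be a family of at most $e^{H_k}$ linear spaces of bounded measurable functions, each of dimension at most $D_k$, where $D_k\ge1$. Suppose that every $r\in\mathscr M_d$ lies within uniform distance $\rho$ of $W_0+\dots+W_N$ for some choice of $W_k\in\mathscr W_k$. Put $\bar H_k:=1+\log(N+1)+H_0+\dots+H_k$. Then, for $n\ge4$,*
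$$\gamma_n\le C\Big\{\rho^2+\frac1n\sum_{k=0}^N\Big(\sqrt{D_k\bar H_k}+\bar H_k\Big)\Big\},$$
*where $C$ depends only on $b$ and $\eta$.*

**Proof** – Add the constants to each space in $\mathscr W_0$, which at most doubles $D_0$. Put $\bar r:=r-\mathbb Er(X)$ and $m:=\lfloor n/4\rfloor$. For $i\le2m$, independently draw a sign $S_i$ whose mean, given the data, is $(Y_{2i}-Y_{2i-1})/2$. The pairs $(X_{2i},S_i)$ are i.i.d., and $\mathbb E(S_i|X_{2i})=\bar r(X_{2i})/2$.

For each $k$ and each choice of $(W_0,\dots,W_k)$, let $V$ be the orthogonal complement of $W_0+\dots+W_{k-1}$ in $W_0+\dots+W_k$, taken in $L^2(\nu)$. Its dimension is at most $D_k$. With $\Phi$ the vector formed by an orthonormal basis of $V$, define
$$\xi:=\frac1{\sqrt m}\sum_{i=1}^{m}S_i\Phi(X_{2i}),\qquad\xi':=\frac1{\sqrt m}\sum_{i=m+1}^{2m}S_i\Phi(X_{2i}),\qquad\Sigma^2:=\frac1m\sum_{i=m+1}^{2m}\big(\xi\cdot\Phi(X_{2i})\big)^2.$$
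The test rejects if, for at least one choice,
$$\xi\cdot\xi'>\Sigma\sqrt{2\bar H_k+2\log(1/\eta)}.\tag{7.1}$$

Under the null hypothesis, the $S_i$ are fair signs independent of the $X_{2i}$. Condition on the $X_{2i}$ and on the first $m$ signs. Hoeffding's inequality bounds the probability of (7.1) by $\eta e^{-\bar H_k}$. The sum of these bounds over all choices is at most $\eta$.

In general, $\xi$ and $\xi'$ are i.i.d., with covariance at most $b\,\mathrm{Id}$. Their mean $\vartheta$ satisfies $|\vartheta|^2=m\|\Pi_V(w\bar r)\|^2/4$. Therefore
$$\mathbb E(\xi\cdot\xi')=|\vartheta|^2,\qquad\operatorname{Var}(\xi\cdot\xi')\le b^2D_k+2b|\vartheta|^2,\qquad\mathbb E\Sigma^2\le b^2D_k+b|\vartheta|^2.$$
By the inequalities of Chebyshev and Markov, (7.1) has probability at least $1-\eta$ once $|\vartheta|^2>C\{\bar H_k(D_k+|\vartheta|^2)\}^{1/2}$. This holds as soon as
$$n\|\Pi_V(w\bar r)\|^2\ge C\Big(\sqrt{D_k\bar H_k}+\bar H_k\Big).\tag{7.2}$$

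Let $\gamma:=\operatorname{Var}r(X)\ge4\rho^2$. Choose $W=W_0+\dots+W_N$ and $g\in W$ with $\|g-\bar r\|_\infty\le\rho$. Then $\langle w\bar r,g\rangle\ge\gamma/2$ and $\|g\|\le\frac32\sqrt{b\gamma}$, so $\|\Pi_W(w\bar r)\|^2\ge\gamma/(9b)$.

The space $W$ is the orthogonal sum of the $N+1$ corresponding spaces $V$. If $\gamma$ exceeds the stated bound, at least one of them satisfies (7.2). □

The next lemma matches spaces of large dimension with small families, so that all the products $D_kH_k$ have the same order.

**Lemma 7.2.** *Suppose that* (H4) *holds and $s>1$. Let $\kappa'$ be as in Section 6.2. For $0<\rho<1/3$, put $\ell:=\log(1/\rho)$ and $N:=\lceil\frac{\kappa'}2\log_2(1/\rho)\rceil$. There are families $\mathscr W_0,\dots,\mathscr W_N$ as in Lemma 7.1, with approximation error $C\ell^2\rho$, such that*
$$D_k\le C2^{2N-k},\qquad H_k\le C\ell2^k.$$

**Proof** – Use orthonormal coordinates in the span of the range of $\varphi$. We may then assume that $\varphi$ takes values in a fixed cube of $\mathbb R^d$, that $f$ is defined on $\mathbb R^d$, and that their Hölder norms are at most $C$. All error terms below are in supremum norm.

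*The link.* Let $i^*:=s^{-1}\log_2(1/\rho)$. Expand $f$ in compactly supported wavelets of regularity greater than $s\vee2$, normalized in supremum norm. The coefficients at level $i$ are at most $C2^{-is}$ (see Section 4.3 in Giné and Nickl, 2016). Keep the levels $i\le i^*$ and the wavelets whose support meets the cube, and round their coefficients toward zero to multiples of $\rho$. On the cube,
$$f=\sum_{0\le i\le i^*}f_i+O(\ell\rho).$$
Each $f_i$ lies in a fixed space $E_i$ of dimension at most $C2^{id}$, and in a fixed set of log-cardinality at most $C\ell2^{id}$. On all of $\mathbb R^d$,
$$\|\nabla f_i\|_\infty\le C2^{-i(s-1)},\qquad\|\nabla^2f_i\|_\infty\le C2^{-i(s-2)}.$$

*The map.* For $k\ge0$, replace $\varphi$ by an element of a $2^{-k/\beta}$-net of the Hölder ball. Let $\varphi_k$ be the piecewise Taylor polynomial of this element on a grid of mesh of order $2^{-k/p}$. Then $\|\varphi-\varphi_k\|_\infty\le C2^{-k/\beta}$. Each $\varphi_k$ lies in a fixed space $G_k$ of dimension at most $C2^k$, and in a fixed set of log-cardinality at most $C2^k$.

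*The spaces.* From now on, all indices $i$ lie in $[0,i^*]$. Put $F_k:=\sum_{i:\,id<k}f_i$. For $0\le k\le N$, define
$$W_k:=\sum_{i:\,id\le2N-k}\{g\circ\varphi_k:g\in E_i\}\ +\ \big\{(\nabla F_k\circ\varphi_k)\cdot g:\ g\in G_{2N-k}+G_{2N-k+1}\big\}.$$
This space has dimension at most $C2^{2N-k}$. It is determined by $\varphi_k$ and $F_k$, so it ranges over a family of log-cardinality at most $C\ell2^k$.

*The approximation.* We have $i^*d\le2N$. For $0\le i\le i^*$,
$$2^{-i(s-1)}\,2^{-(2N-id)/\beta}\le\rho,\qquad2^{-i(s-2)}\,2^{-2N/\beta}\le\rho.\tag{7.3}$$
Indeed, the logarithms of the left sides are affine in $i$. At $i=0$, both inequalities follow from $\kappa'\ge\beta$. At $i=i^*$, they follow from $\kappa'\ge(d+\beta)/s$ and $\kappa'\ge2\beta/s$ respectively.

The first inequality gives $f_i\circ\varphi=f_i\circ\varphi_{2N-id}+O(\rho)$. If $id\ge N$, then $f_i\circ\varphi_{2N-id}$ belongs to $W_{2N-id}$. If $id<N$, write
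$$f_i\circ\varphi_{2N-id}=f_i\circ\varphi_N+\sum_{k=id+1}^N\big(f_i\circ\varphi_{2N-k+1}-f_i\circ\varphi_{2N-k}\big).$$
The first term belongs to $W_N$. For $k\le N$, the segment from $\varphi_{2N-k}(x)$ to $\varphi_{2N-k+1}(x)$ has length at most $C2^{-(2N-k)/\beta}$, and it stays within $C2^{-k/\beta}$ of $\varphi_k(x)$. By the second inequality in (7.3), the $k$-th difference equals
$$(\nabla f_i\circ\varphi_k)\cdot(\varphi_{2N-k+1}-\varphi_{2N-k})+O(\rho).$$
The sum of these main terms over the $i$ with $id<k$ belongs to $W_k$. There are at most $C\ell^2$ error terms, each of order $\rho$. □

For the last lemma, let $\psi$ be the field (6.5). Let $\mathscr G_j(x)$ be the $\sigma$-field generated by all its coefficients except those of the cube of $\mathscr Q_j$ containing $x$.

**Lemma 7.3.** *Let $\zeta(x,y)\ge0$ be jointly measurable, and determined by the restriction of $\psi$ to the cubes of $\mathscr Q_J$ containing $x$ and $y$. Suppose that there are deterministic functions $\zeta_j$ such that*
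$$\mathbb E[\zeta(x,y)|\mathscr G_j(x)]\le\zeta_j(x,y)\quad(0\le j\le J),\qquad\zeta\le\zeta_{J+1},$$
*and that $\sup_x\int\zeta_j(x,y)\,dy\le\omega_j$ for $0\le j\le J+1$. Put $I:=\iint\zeta$, $\ \Omega:=\sum_{j=0}^{J+1}2^{-jp}\omega_j$ and $C_p:=2\cdot12^p$. Then*
$$\mathbb Ee^{tI}\le\frac1{1-C_p\,t\,\Omega}\qquad\text{for }0\le t<\frac1{C_p\Omega}.$$

**Proof** – Let $k\ge1$ and fix points $x_1,y_1,\dots,x_{k-1},y_{k-1}$. Let $j(x)$ be the least $j\in\{0,\dots,J\}$ such that $x$ is at $|\cdot|_\infty$-distance at least $3\cdot2^{-j}$ from all of them. If there is no such $j$, put $j(x):=J+1$.

Suppose that $j=j(x)\le J$ and $x\in Q\in\mathscr Q_j$. The functions $\chi_{Q,m}$ are supported within distance $\frac32 2^{-j}$ of $x$, so they vanish on the cubes of $\mathscr Q_J$ containing the fixed points. Hence $M:=\prod_{i<k}\zeta(x_i,y_i)$ is $\mathscr G_j(x)$-measurable. It follows that
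$$\mathbb E[M\zeta(x,y)]\le\zeta_{j(x)}(x,y)\,\mathbb EM,$$
and this is also true when $j(x)=J+1$.

If $j(x)=j\ge1$, then $x$ is within distance $6\cdot2^{-j}$ of a fixed point. So the set $\{x:j(x)=j\}$ has volume at most $C_pk2^{-jp}$, and this bound is trivial for $j=0$.

Integrating over $(x,y)$, and then over the fixed points, gives $\mathbb EI^k\le C_pk\Omega\,\mathbb EI^{k-1}$. Thus $\mathbb EI^k\le k!\,(C_p\Omega)^k$, and summing the exponential series proves the lemma. □
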